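# Optimal Sample Complexity for First-Order Bilevel Reinforcement Learning in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel reinforcement learning, a reward model is trained through the policy that responds to it. For continuous states and neural actors, the best known methods need $\widetilde O(\varepsilon^{-2})$ samples to make the expected squared upper gradient at most $\varepsilon$. We show that under the hypotheses of Gaur, Saxena and Aggarwal (2026), the sample complexity of Bradley–Terry reward learning is $\Theta(\varepsilon^{-1})$. The upper bound has no logarithmic factor and does not depend on the number of reward parameters. The lower bound holds separately for transitions and for labels.

Our method is single-loop and first order. It trains no critic and collects all its data before the first update. It applies at every regularization level at which the selected response is uniformly nondegenerate. For tanh actors, its total running time is also $\widetilde O(\varepsilon^{-1})$. The proof uses the fact that value realizability confines the rewards to a finite-dimensional space, which the algorithm discovers through random checks of its stored data. For arbitrary smooth losses and $d_x$ reward parameters, with no realizability assumption, we obtain $O(\min\{d_x\varepsilon^{-1}\log(1/\varepsilon),\varepsilon^{-2}\})$ samples.

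## 1 Introduction

Bilevel reinforcement learning (BRL) evaluates a reward model on trajectories produced by a policy optimized for that reward. Each reward update moves the policy, and with it the data distribution. Existing finite-sample analyses deal with this by drawing new trajectories at every iteration.

For finite state spaces, Yang et al. (2025) and Zeng et al. (2026) give first-order methods with polynomial sample complexity. For continuous states, Gaur et al. (2025) prove an $\widetilde O(\varepsilon^{-3})$ bound under a Polyak–Łojasiewicz (PL) condition. Saxena et al. (2026) reduce this to $\widetilde O(\varepsilon^{-2})$, up to approximation errors.

The closest result is Theorem 4.6 of Gaur, Saxena and Aggarwal (2026), which we cite as GSA. It gives $\widetilde O(\varepsilon^{-2})$ for a single-loop neural actor–critic method, with no PL condition and no error floor. It requires well-conditioned critic features whose span contains every value function. It also requires regularization strong enough to keep every response near the reference policy.

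Two obstacles stand in the way of a better rate. Reusing data calls for a uniform deviation bound, which normally grows with the number of reward parameters and with the distance the iterates travel. Reuse is also slow: $1/\varepsilon$ passes over $1/\varepsilon$ trajectories take time $\varepsilon^{-2}$. This leads to the following question.

*How many samples does continuous-state BRL need, and can a first-order method attain that number in time nearly proportional to it?*

We settle both parts for Bradley–Terry reward learning in the setting of GSA, the second part for analytic actors such as tanh networks.

- **Optimal sample complexity.** We prove an $O(\varepsilon^{-1})$ bound on segments, transitions and labels, independent of the reward dimension. We prove matching lower bounds for transitions and for labels.
- **Near-linear computation.** The method makes $O(\varepsilon^{-1}\log(1/\varepsilon))$ reward-gradient evaluations. For analytic actors, its total work is $\widetilde O(\varepsilon^{-1})$. It needs neither the critic features nor a basis of the reward space.
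- **Weaker hypotheses.** Feature excitation is never used. Strong regularization is replaced by nondegeneracy along the selected response. For general losses and without realizability, the rate is still $\widetilde O(d_x\varepsilon^{-1})$.

| Work | Continuous states | Lower geometry | Value representation | Samples |
|---|---|---|---|---|
| Yang et al. (2025) | no | soft Bellman structure | tabular | $\widetilde O(\varepsilon^{-3.5})$ |
| Zeng et al. (2026) | no | PL, Hessian conditions | tabular | $\widetilde O(\varepsilon^{-3})$ |
| Gaur et al. (2025) | yes | PL | error floor | $\widetilde O(\varepsilon^{-3})$ |
| Saxena et al. (2026) | yes | PL, nondegenerate selection | error floor | $\widetilde O(\varepsilon^{-2})$ |
| GSA | yes | strong regularization | realizability, excitation | $\widetilde O(\varepsilon^{-2})$ |
| This work, any loss | yes | regular response | none | $\widetilde O(\min\{d_x\varepsilon^{-1},\varepsilon^{-2}\})$ |
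| This work, Bradley–Terry | yes | regular response | realizability suffices | $\Theta(\varepsilon^{-1})$ |

*Table 1. Samples needed for squared stationarity $\varepsilon$. The first three rates are as tabulated by GSA. Targets differ between papers. Ours coincides with that of GSA whenever their theorem applies.*

## 2 Problem Formulation

**MDP and sampling access.** The MDP has a possibly continuous state space $\mathcal S$, a finite action set $\mathcal A$, an unknown kernel $P$, a reset law $\rho$ and a discount $\gamma\in(0,1)$. The reward $r_x(s,a)$ has parameter $x\in\mathbb R^{d_x}$. The learner can evaluate $r_x$ and $\nabla_xr_x$, run policies from reset, and request labels for tuples of trajectories.

**Actor.** Policies $\pi_\alpha$ have parameter $\alpha\in\mathbb R^{d_\alpha}$. For a fixed positive reference policy, write
$$\lambda_\alpha(s,a)=\log\frac{\pi_\alpha(a\mid s)}{\pi_{\rm ref}(a\mid s)}.$$
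The main example is the tied multilayer actor of GSA, recalled in Appendix C.3.

**Lower and upper objectives.** A tuple $\boldsymbol\xi$ consists of $I$ independent trajectories, each with $K$ state–action pairs. Its label $Y$ has an unknown conditional law that does not involve $(x,\alpha)$. For a regularization level $\tau\ge0$, define
$$g(x,\alpha)=(1-\gamma)\,\mathbb E_{\pi_\alpha}\sum_{t\ge0}\gamma^t(\tau\lambda_\alpha-r_x)(s_t,a_t),\qquad f(x,\alpha)=\mathbb E_{\pi_\alpha}L(x;\boldsymbol\xi,Y).$$
The Bradley–Terry loss has $I=2$, $Y\in\{0,1\}$ and $L=\log(1+e^{\Delta_x})-Y\Delta_x$. Here $\Delta_x$ is the total reward of the first trajectory minus that of the second. Subscripts on $g$ and $f$ denote partial derivatives.

**Bilevel problem and stationarity target.** Let $\alpha^*(x)$ be the selected local minimizer of $g(x,\cdot)$, specified in Assumption 4.2, and let $\Phi(x)=f(x,\alpha^*(x))$. We seek an output with
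$$\mathbb E\|\nabla\Phi(x_{\rm out})\|^2\le\varepsilon.\tag{1}$$
The *sample cost* is the total number of trajectory segments, transitions and labels. Computation is counted in exact real arithmetic, as in GSA.

## 3 Proposed Approach

**Data collected in advance.** Let $\mathcal D=\{\alpha:\|\alpha\|\le R\}$, and let $M>0$ bound $\|\nabla_\alpha\lambda_\alpha\|$ on $\mathcal D$. Fix a minimal net $\mathcal N\subset\mathcal D$ of radius $(1-\gamma)/(8M)$. Under the hypotheses of GSA we can take $\mathcal N=\{0\}$, so only the reference policy is ever run.

A *record* $\omega=(\zeta,\boldsymbol\xi,Y)$ has two independent parts. Each part is generated by a policy whose parameter is drawn uniformly from $\mathcal N$.

- The first is a rollout $\zeta=(s_0,a_0,\ldots,s_H,a_H)$, where $\Pr(H=h)=(1-\gamma)\gamma^h$.
- The second is a labelled tuple $(\boldsymbol\xi,Y)$.

If $n$ records are needed in total, we draw their lengths first and return $x_0$ if $\sum_i(H_i+1)>2n/(1-\gamma)$. The sample cost is therefore always $O(n)$.

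For a list $\sigma$ of state–action pairs, let $\Sigma_\alpha(\sigma)=\sum_{z\in\sigma}\lambda_\alpha(z)$. We use the mixture importance weight of Veach and Guibas (1995),
$$W_\alpha(\sigma)=\frac{e^{\Sigma_\alpha(\sigma)}}{|\mathcal N|^{-1}\sum_{\alpha'\in\mathcal N}e^{\Sigma_{\alpha'}(\sigma)}}.$$
Each record defines two sample objectives:
$$g^\omega(x,\alpha)=W_\alpha(\zeta)\,(\tau\lambda_\alpha-r_x)(s_H,a_H),\qquad f^\omega(x,\alpha)=W_\alpha(\boldsymbol\xi)\,L(x;\boldsymbol\xi,Y).\tag{2}$$
Write $\hat g,\hat f$ for their averages over $N$ independent records.

**First-order response correction.** We adopt the coordinates $p=(x,U,S)$ of GSA and a slight variant of their secant fields. For $c>0$, define
$$\begin{aligned}
\mathsf A(p)&=g_\alpha(x,U),\\
\mathsf R(p)&=\frac{g_\alpha(x,U+cS)-g_\alpha(x,U)}{c}+f_\alpha(x,U),\\
\mathsf V(p)&=\frac{g_x(x,U+cS)-g_x(x,U)}{c}+f_x(x,U).
\end{aligned}\tag{3}$$
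The algorithm evaluates (3) with a *model* in place of $(g,f)$. The *stored* model is $(\hat g,\hat f)$ for one fixed batch. The *fresh* model uses a different batch at each iteration. The next two models avoid evaluating the reward on the whole batch at every step.

**Audited reward interpolation.** Suppose that $L$ depends on $x$ only through the rewards along the tuple. Let $Z$ be the set of state–action pairs at which the stored records evaluate the reward. Each record contributes at most $1+IK$ pairs.

We maintain pivots $z_1,\ldots,z_j\in Z$ and vectors $\chi_1,\ldots,\chi_j\in\mathbb R^Z$, starting with $j=0$. They define the interpolant
$$\mathcal Ih=\sum_{i\le j}h(z_i)\chi_i .$$
A record is *inconsistent at $x$* if $h(z)\ne\mathcal Ih(z)$ for one of its pairs $z$ and some $h\in\{r_x,\partial_1r_x,\ldots,\partial_{d_x}r_x\}$.

An *audit* inspects $m$ stored records, drawn uniformly with replacement. It fails if any of them is inconsistent. After a failure, we evaluate one offending function $h$ on all of $Z$ and set
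$$z_{j+1}\in\arg\max_Z|h-\mathcal Ih|,\qquad \chi_{j+1}=\frac{h-\mathcal Ih}{(h-\mathcal Ih)(z_{j+1})},\qquad \chi_i\leftarrow\chi_i-\chi_i(z_{j+1})\chi_{j+1}\quad(i\le j).\tag{4}$$
We then increase $j$ by one. This update is the empirical interpolation step of Barrault et al. (2004).

Let $\bar g(w,\alpha)$ and $\bar f(w,\alpha)$ be $\hat g$ and $\hat f$ with the reward replaced by $\sum_iw_i\chi_i$. The *compressed* model is
$$\bigl(\bar g(w(x),\alpha),\ \bar f(w(x),\alpha)\bigr),\qquad w(x)=(r_x(z_i))_{i\le j}.$$
It queries the reward only at the pivots.

**Polynomial tables.** The *tabulated* model replaces $\bar g$ and $\bar f$ by their tensor Chebyshev interpolants on $[-B,B]^j\times[-R,R]^{d_\alpha}$, where $B$ bounds the reward. The tables are built at the start and rebuilt only after a failed audit. Appendix B.5 specifies their degree.

> **Algorithm 1. Single-loop BRL from data collected in advance**
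>
> **Input:** $x_0$, a ball $\mathcal D_0\subset\mathcal D$, a model type, and parameters $T_0,T,N,m,c,\eta,\eta_x,\bar s$.
>
> 1. Collect the records. Start at $t=-T_0$ with $x=x_0$, $S=0$ and any $U\in\mathcal D_0$.
> 2. For $t=-T_0,\ldots,T-1$:
>    - Return $x_0$ unless $p_t$ is *admissible*, meaning that $U_t,\ U_t+cS_t\in\mathcal D$, $\|S_t\|\le\bar s$ and $\|x_t-x_0\|\le T$.
>    - For the compressed or tabulated model, run audits at $x_t$ until one passes, applying (4) after each failure.
>    - Evaluate (3) at $p_t$ with the model, obtaining $\hat{\mathsf A}_t,\hat{\mathsf R}_t,\hat{\mathsf V}_t$.
>    - If $t<0$, set $U_{t+1}=\Pi_{\mathcal D_0}(U_t-\eta\hat{\mathsf A}_t)$ and leave $x,S$ unchanged.
>    - If $t\ge0$, set $U_{t+1}=U_t-\eta\hat{\mathsf A}_t$, $S_{t+1}=S_t-\eta\hat{\mathsf R}_t$ and $x_{t+1}=x_t-\eta_x\hat{\mathsf V}_t$.
> 3. Return $x_J$, where $J$ is independent and uniform on $\{0,\ldots,T-1\}$.

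**Why small audits suffice.** An audit can miss inconsistent records, so the compressed model need not be exact. If a fraction $q$ of the records is inconsistent, the squared model error is $O(q)$, and the audit fails with probability at least $q$. When the rewards span at most $k$ dimensions, at most $k$ audits ever fail. The squared errors therefore have a bounded sum over the entire run, which is all that the descent argument needs.

## 4 Theoretical Analysis

Constants may depend on $\gamma,I,K,d_\alpha,\tau,R,M$ and on the constants in the assumptions in force. They do not otherwise depend on the state space or the actor widths, and they never depend on $\varepsilon$ or $d_x$. The letter $C$ denotes such a constant and may change between occurrences.

**Assumption 4.1 (R1: smoothness).** The log-ratio $\lambda_\alpha$ is $C^3$ in $\alpha$ near $\mathcal D$. The functions $r_x$ and $L$ are $C^2$ in $x$. These functions and their derivatives up to the stated orders have norm at most $B\ge1$, for all $x$, all $\alpha\in\mathcal D$ and all sample arguments.

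*Context.* R1 follows from the regularity assumptions A1 and G of GSA, which require four derivatives.

**Assumption 4.2 (R2: regular response).** The map $\alpha^*$ is continuous. There are $\mu,b>0$ such that, for every $x$,
$$\|\alpha^*(x)\|\le R-b,\qquad g_\alpha(x,\alpha^*(x))=0,\qquad g_{\alpha\alpha}(x,\alpha^*(x))\succeq\mu\,\mathrm{Id}.$$
The learner knows a closed ball $\mathcal D_0\subset\mathcal D$ that contains $\alpha^*(x_0)$ and on which $g_{\alpha\alpha}(x_0,\cdot)\succeq\mu\,\mathrm{Id}$.

*Context and role.* The ball $\mathcal D_0$ identifies the branch at the initial reward. For other rewards, curvature is required only at the response itself. GSA derive a stronger property from an initialization covariance condition, A2, together with large $\tau$. In their continuous-state example, R2 holds for every $\tau>1/2$, whereas their theorem requires $\tau>135$ (Appendix C.4).

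**Assumption 4.3 (R3: finite reward rank).** The space $\mathcal R=\operatorname{span}\{r_x:x\in\mathbb R^{d_x}\}$ has dimension at most $k$, where $k\ge1$. The loss has the form $L=\ell(r_x(\boldsymbol\xi);\boldsymbol\xi,Y)$, where $r_x(\boldsymbol\xi)\in\mathbb R^{IK}$ lists the rewards along the tuple. The known function $\ell$ is $C^2$ in its first argument. On bounded sets of that argument, $\ell$ and its first two derivatives are bounded uniformly in $(\boldsymbol\xi,Y)$.

*Context and role.* The Bradley–Terry loss has this form. The realizability assumption C2 of GSA implies the rank condition, with $k$ equal to their critic feature dimension. The map $x\mapsto r_x$ may be nonlinear, and $\mathcal R$ need not be known.

**Assumption 4.4 (R4: analyticity).** Consider $\alpha\mapsto\lambda_\alpha(s,a)$ on $[-R,R]^{d_\alpha}$ and $\ell(\cdot;\boldsymbol\xi,Y)$ on $[-2^kB,2^kB]^{IK}$. For some $\vartheta>0$, they extend holomorphically to the complex $\vartheta$-neighborhoods of these cubes in the maximum norm. The extensions are bounded uniformly in the sample arguments.

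*Context and role.* R4 is used only for the running time. It holds uniformly in width for the tanh actors of GSA with the Bradley–Terry loss (Appendix C.3).

### 4.1 Main Result

**Theorem 4.5 (Upper bounds).** *Assume R1 and R2, and let $0<\varepsilon\le1/2$. There are constants $\eta,\eta_x,\bar s,T_0,c_0$ such that Algorithm 1, with $T=\Theta(\varepsilon^{-1})$, $c=\min\{c_0,T^{-1/2}\}$ and $N,m$ chosen as in Appendix B, satisfies (1) at the following costs.*

*(a) Under R3, the compressed model has sample cost $O(\varepsilon^{-1})$. It evaluates $(r_x(z),\nabla_xr_x(z))$ at most $O(\varepsilon^{-1}\log(1/\varepsilon))$ times.*

*(b) Under R3 and R4, the tabulated model satisfies the bounds in (a). In expectation, it also uses only $\widetilde O(\varepsilon^{-1})$ evaluations of $\lambda_\alpha$ and $\ell$, and $\widetilde O(d_x\varepsilon^{-1})$ further arithmetic operations.*

*(c) Without R3 or R4, the stored model has sample cost $O(d_x\varepsilon^{-1}\log(1/\varepsilon))$, and the fresh model has sample cost $O(\varepsilon^{-2})$.*

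**Corollary 4.6 (The setting of GSA).** *Assume A1, A2 and G of GSA, with the radius and regularization of their Theorem 4.6. Then Theorem 4.5(c) holds for their objective $\Phi$, using data from $\pi_{\rm ref}$ alone. If C2 also holds and the loss is Bradley–Terry, then (a) holds. If, in addition, the activations are tanh, then (b) holds. Their excitation assumption C1 is not needed.*

**Theorem 4.7 (Lower bounds).** *There are absolute constants $c_*,\varepsilon_*>0$ with the following property. For every $\gamma\in(0,1)$ and $\tau>0$, there is a family of Bradley–Terry instances that satisfy R1–R4, and also A1, A2, G, C1 and C2 of GSA, with uniform constants. Let $\varepsilon\le\varepsilon_*$, and let an algorithm achieve (1) on every instance of the family. Then it uses at least $c_*/\varepsilon$ transitions in expectation on some instance. It also uses at least $c_*/\varepsilon$ labels in expectation on some instance. Both bounds allow adaptive sampling, a generative model and unlimited computation.*

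**Interpretation of the guarantee.** For Bradley–Terry learning under the hypotheses of GSA, the sample complexity is $\Theta(\varepsilon^{-1})$. The running time in (b) is optimal in $\varepsilon$ up to logarithms, because the samples must be read. For general losses in fixed dimension, part (c) is within one logarithm of optimal.

These statements concern the dependence on $\varepsilon$. The constants in (a) and (b) can be exponential in $k$, and the power of the logarithm in (b) grows with $k+d_\alpha$. If only samples matter, the stored model needs $O(k/\varepsilon)$ of them, with a constant free of $k$. Outside the regime of GSA, the net $\mathcal N$ can have size exponential in $d_\alpha$.

### 4.2 Proof outline

Appendices B.1–B.6 carry out the following steps.

1. **Response geometry.** Near the response, the population fields contract $U$ and $S$ toward their targets, and $\mathsf V$ approximates $\nabla\Phi$.
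2. **Pathwise containment and descent.** For any sequence of small field errors $e_t$, we show that $\sum_t\|\nabla\Phi(x_t)\|^2\le C(1+\sum_te_t^2)$. This needs neither independence nor unbiasedness.
3. **Uniform accuracy of one batch.** We cover the reward functions and their directional derivatives in the supremum norm. Under R3, the mean squared error is $O(k/N)$, however far $x$ travels.
4. **Audits.** In expectation, compression adds only a constant to $\sum_te_t^2$.
5. **Tables and accounting.** Polynomials of logarithmic degree are accurate enough, and they are built at most $k+1$ times.
6. **Lower bounds.** We rotate an instance on the circle by an angle of order $\sqrt\varepsilon$. This moves every stationary point, while each observation carries only $O(\varepsilon)$ information about the rotation.

## 5 Conclusion

Under value realizability, preference-based BRL with continuous states has sample complexity $\Theta(\varepsilon^{-1})$. For analytic actors, a single-loop first-order method attains this rate in near-linear time. The method stores its data, and we have not tested it experimentally. We do not determine the optimal dependence on $k$ or $d_x$, or whether the logarithm in Theorem 4.5(c) is necessary.

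## Appendix A Related Work

**Bilevel optimization and RL.** Our formulation and secant coordinates come from GSA, who build on penalty methods such as that of Kwon et al. (2023). Dagréou et al. (2022) update the upper, lower and adjoint variables simultaneously. Yang, Xiao and Ji (2023) replace Hessian products by finite differences and reach the exponent $\varepsilon^{-3/2}$ for strongly convex lower problems. Nondegenerate response branches appear in Saxena et al. (2026) and Jiang et al. (2026).

**Data reuse.** Evaluating many policies on one batch goes back at least to Kearns et al. (1999). For single-level policy gradients, Montenegro et al. (2026) obtain $\widetilde O(d\,\varepsilon^{-1})$ trajectories with $d$ policy parameters. They use a covering argument and re-evaluate the stored data at each step. The stored-model bound in Theorem 4.5(c) is a bilevel counterpart of their result. Parts (a) and (b) remove, under R3 and R4, the dependence on $d_x$, the logarithm and the repeated passes. Uniform convergence of gradients is studied by Mei et al. (2018), by Foster et al. (2018) and, for minimax problems, by Zhang et al. (2022).

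**Interpolation and adaptive testing.** The update (4) and its stability bound are due to Barrault et al. (2004). Testing a few random entries before reading a whole vector is the idea behind the adaptive matrix completion method of Krishnamurthy and Singh (2013). Their exact recovery guarantee needs incoherence. We need none, since we only bound a sum of squared errors. Nobile et al. (2025) and Lee et al. (2026) accelerate gradient methods by approximating gradients as functions of the data. Our tables are functions of the parameters and need no smoothness in the state.

### A.1 Optimization target and comparison with prior guarantees

Corollary 4.6 concerns the same objective, sampling access and stationarity criterion as GSA. Their method takes $\varepsilon^{-2}$ steps of size $\varepsilon$ on new data. Ours takes $\varepsilon^{-1}$ steps of constant size on one batch.

The oracle lower bounds of Arjevani et al. (2023) are $\varepsilon^{-2}$ and $\varepsilon^{-3/2}$ in our normalization. They do not conflict with Theorem 4.5. They count oracle calls on instances whose dimension grows as $\varepsilon\to0$, and they impose no rank condition. Foster et al. (2019) study the distinction between samples and oracle calls for convex problems.

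## Appendix B Main Results

Lemma C.1 shows that (2) is unbiased and provides an envelope $\mathcal E(\omega)\ge1$ with $\mathbb E\mathcal E^4\le C$. The envelope bounds the derivatives $D_x^iD_\alpha^j$ of $g^\omega$ and $f^\omega$, for $0\le i\le2$ and $0\le j\le3$. It also bounds $D_\alpha^jW_\alpha$ for both parts of the record. Hence $\bar L=\max\{\mu,\mathbb E\mathcal E\}$ bounds the same derivatives of $g$ and $f$.

### B.1 Response geometry

Let $\Gamma(x)=g_{\alpha\alpha}(x,\alpha^*(x))$ and $S^*(x)=-\Gamma(x)^{-1}f_\alpha(x,\alpha^*(x))$. Set
$$s_*=\frac{\bar L}{\mu},\qquad \bar s=2s_*+1,\qquad \eta=\frac1{\bar L},\qquad \kappa=\frac{\eta\mu}{2},\qquad \varrho=\min\Bigl\{\frac b2,\frac{\mu}{2\bar L}\Bigr\}.$$
Then $\|S^*(x)\|\le s_*$ and $\kappa,\varrho\le1/2$.

**Lemma B.1.** *There are constants $G_\Phi$ and $C_1\ge1$ such that $\|\nabla\Phi\|\le G_\Phi$ and the maps $\alpha^*,S^*,\nabla\Phi$ are $C_1$-Lipschitz. Put $u=\|U-\alpha^*(x)\|$ and $v=\|S-S^*(x)\|$. If $u\le\varrho$, $\|S\|\le\bar s$ and $c\bar s\le b/2$, then $U$ and $U+cS$ lie in $\mathcal D$, and*
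$$\begin{aligned}
\|U-\eta\mathsf A(p)-\alpha^*(x)\|&\le(1-\kappa)u,\\
\|S-\eta\mathsf R(p)-S^*(x)\|&\le(1-\kappa)v+\eta C_1(u+c),\\
\|\mathsf V(p)-\nabla\Phi(x)\|&\le C_1(u+v+c).
\end{aligned}$$

*Proof.* By continuity, $\alpha^*$ agrees locally with the branch given by the implicit function theorem. Thus $D\alpha^*=-\Gamma^{-1}g_{\alpha x}$ and
$$\nabla\Phi(x)=f_x(x,\alpha^*(x))+g_{x\alpha}(x,\alpha^*(x))S^*(x).$$
In particular, $\alpha^*$ is Lipschitz. Each factor in the formulas for $S^*$ and $\nabla\Phi$ is then bounded and Lipschitz, which proves the first claim.

The inclusion in $\mathcal D$ follows from $u+c\bar s\le b$. Within distance $\varrho$ of $\alpha^*(x)$, the eigenvalues of $g_{\alpha\alpha}$ lie in $[\mu/2,\bar L]$. This gives the first inequality.

The two secants in (3) equal
$$\int_0^1g_{\alpha\alpha}(x,U+\theta cS)S\,d\theta\qquad\text{and}\qquad\int_0^1g_{x\alpha}(x,U+\theta cS)S\,d\theta.\tag{5}$$
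Replacing every actor argument by $\alpha^*(x)$ changes $\mathsf R$ and $\mathsf V$ by at most $\bar L\bar s(u+c\bar s)+\bar Lu$. The resulting expressions are $\Gamma(S-S^*)$ and $\nabla\Phi+g_{x\alpha}(S-S^*)$. Since $\|\mathrm{Id}-\eta\Gamma\|\le1-\kappa$, the other two inequalities follow. ∎

### B.2 Pathwise containment and descent

Let $e_t$ be the largest of the three distances between the model fields and the population fields at $p_t$. Set $e_t=0$ if the algorithm has already stopped.

**Lemma B.2.** *There are positive constants $\eta_x,T_0,c_0,e_*$ with the following property. Let $c=\min\{c_0,T^{-1/2}\}$. On any run in which every $e_t\le e_*$, all iterates are admissible and*
$$\sum_{t=0}^{T-1}\|\nabla\Phi(x_t)\|^2\le C\Bigl(1+\sum_{t=0}^{T-1}e_t^2\Bigr).$$

*Proof.* Define
$$\bar u=\min\Bigl\{\varrho,\frac{\kappa}{4\eta C_1}\Bigr\},\quad c_0=\min\Bigl\{\bar u,\frac b{2\bar s}\Bigr\},\quad e_*=\min\Bigl\{1,\frac{\kappa\bar u}{4\eta}\Bigr\},\quad d_*=G_\Phi+C_1(s_*+3)+1.$$
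Require $\eta_x\le\kappa\bar u/(4C_1d_*)$. This implies $\eta_xd_*\le1$ and $C_1\eta_x\le1/2$. Let $u_t,v_t$ be the errors of Lemma B.1 at $p_t$, and let $d_t=\|\hat{\mathsf V}_t\|$.

**1. Initialization.** For $t<0$, the iterate is admissible because $U_t\in\mathcal D_0$ and $S_t=0$. The projection is nonexpansive and fixes $\alpha^*(x_0)$. Curvature on $\mathcal D_0$ therefore gives
$$u_{t+1}\le(1-\kappa)u_t+\kappa\bar u/4.$$
Choose $T_0$ so that $2R(1-\kappa)^{T_0}\le\bar u/2$. Then $u_0\le\bar u$ and $v_0\le s_*$.

**2. Containment.** Suppose that $u_t\le\bar u$, $v_t\le s_*+1$ and $\|x_t-x_0\|\le t$. Then $\|S_t\|\le\bar s$. By Lemma B.1, $p_t$ is admissible and $d_t\le d_*$. Each target moves by at most $C_1\eta_xd_t$ in one step, so
$$\begin{aligned}
u_{t+1}&\le(1-\kappa)u_t+\eta e_t+C_1\eta_xd_t,\\
v_{t+1}&\le(1-\kappa)v_t+\eta C_1(u_t+c)+\eta e_t+C_1\eta_xd_t.
\end{aligned}\tag{6}$$
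The terms $\eta e_t$ and $C_1\eta_xd_t$ are each at most $\kappa\bar u/4$. Also $\eta C_1(u_t+c)\le\kappa/2$. Hence $u_{t+1}\le\bar u$, $v_{t+1}\le s_*+1$ and $\|x_{t+1}-x_0\|\le t+1$. This closes the induction.

**3. Descent.** For a sequence $y$, write $|y|=(\sum_{t=0}^{T-1}y_t^2)^{1/2}$. If $0\le y_{t+1}\le(1-\kappa)y_t+y'_t$, the triangle inequality gives $|y|\le(y_0+|y'|)/\kappa$.

Apply this to both lines of (6), using $c\sqrt T\le1$. Lemma B.1 then shows that the errors $\delta_t=\|\hat{\mathsf V}_t-\nabla\Phi(x_t)\|$ satisfy
$$|\delta|\le C_2\bigl(1+|e|+\eta_x|d|\bigr),$$
where $C_2$ does not depend on $\eta_x$. Smoothness of $\Phi$ and $C_1\eta_x\le1/2$ give
$$\Phi(x_{t+1})\le\Phi(x_t)-\frac{\eta_x}2\Bigl(\|\nabla\Phi(x_t)\|^2+\tfrac12d_t^2-\delta_t^2\Bigr).$$
Summing over $t$ and using $\sup|\Phi|\le B$, we obtain
$$\sum_{t=0}^{T-1}\|\nabla\Phi(x_t)\|^2+\tfrac12|d|^2\le\frac{4B}{\eta_x}+3C_2^2\bigl(1+|e|^2+\eta_x^2|d|^2\bigr).$$
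Reduce $\eta_x$ until $6C_2^2\eta_x^2\le1$. The last term is then absorbed on the left. ∎

Let $\Omega$ be any event, determined before $J$ is drawn, on which every $e_t\le e_*$. Using the bound $G_\Phi$ outside $\Omega$, we get
$$\mathbb E\|\nabla\Phi(x_{\rm out})\|^2\le C\Bigl(\frac1T+\frac1T\,\mathbb E\Bigl[\mathbf 1_\Omega\sum_{t=0}^{T-1}e_t^2\Bigr]+\Pr(\Omega^c)\Bigr).\tag{7}$$

We may ignore the cap on the total rollout length from now on. By Chebyshev's inequality, it is triggered with probability at most $1/n$. We always use $n\ge T$ records, so the cap adds at most $G_\Phi^2/T$ to (7).

### B.3 Uniform accuracy of one batch

For functions $h,h'$ of $(x,\alpha)$, define the seminorm
$$[h,h']_x=\sup_{\alpha\in\mathcal D}\max\bigl\{\|h_\alpha\|,\ \|h_{\alpha\alpha}\|,\ \|h_{x\alpha}\|,\ \|h'_\alpha\|,\ \|h'_x\|\bigr\}.$$
The fields are linear in $(g,f)$. If iteration $t$ uses the model $(\tilde g,\tilde f)$, then (5) gives
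$$e_t\le(\bar s+1)\,[\tilde g-g,\tilde f-f]_{x_t}.\tag{8}$$
This bound contains no factor $1/c$.

Let $\Theta=\{(x,y):\|x-x_0\|\le T,\ \|y\|\le1\}$, and let $\partial_y$ denote the $x$-derivative in direction $y$. Write $L_x=L(x;\cdot)$. Equip $\Theta$ with the pseudometric
$$\|r_x-r_{x'}\|_\infty+\|\partial_yr_x-\partial_{y'}r_{x'}\|_\infty+\|L_x-L_{x'}\|_\infty+\|\partial_yL_x-\partial_{y'}L_{x'}\|_\infty.\tag{9}$$
Let $\mathsf N(\iota)$ be the covering number of $\Theta$ at radius $\iota$. Define
$$\mathcal J=\int_0^1\sqrt{1+\log\mathsf N(\iota)}\,d\iota,\qquad \Xi=\sup_{\|x-x_0\|\le T}[\hat g-g,\hat f-f]_x .$$

**Lemma B.3.** *We have $\mathbb E\,\Xi^2\le C\mathcal J^2/N$. Under R1, $\mathcal J^2\le Cd_x\log(2T)$. Under R1 and R3, $\mathcal J^2\le Ck$, where $C$ does not depend on $k$.*

*Proof.* We use Theorem 2.14.1 of van der Vaart and Wellner (1996). For a suitably measurable class $\mathcal H$ with envelope $\mathcal E$, it states that
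$$\mathbb E\sup_{h\in\mathcal H}\Bigl|\frac1N\sum_{i=1}^Nh(\omega_i)-\mathbb Eh\Bigr|^2\le\frac{C\,\mathbb E\mathcal E^2}{N}\Bigl(\sup_Q\int_0^1\sqrt{1+\log\mathsf N_Q(\iota)}\,d\iota\Bigr)^2.$$
Here $C$ is universal, $Q$ ranges over finitely supported laws, and $\mathsf N_Q(\iota)$ is the $L^2(Q)$ covering number of $\mathcal H$ at radius $\iota\|\mathcal E\|_{L^2(Q)}$.

Let $\mathcal H$ consist of the following functions of $\omega$:
$$g^\omega_\alpha[\nu],\qquad g^\omega_{\alpha\alpha}[\nu,\nu'],\qquad g^\omega_{x\alpha}[y,\nu],\qquad f^\omega_\alpha[\nu],\qquad f^\omega_x[y],$$
where $(x,y)\in\Theta$, $\alpha\in\mathcal D$ and $\|\nu\|,\|\nu'\|\le1$. The supremum of the deviations over $\mathcal H$ is $\Xi$. The functions are continuous in their finite-dimensional indices, so the measurability condition holds.

By (2), the pair $(x,y)$ enters only through one of $r_x,\partial_yr_x,L_x,\partial_yL_x$, multiplied by a weight or a derivative of a weight. Each function is therefore $\mathcal E(\omega)$-Lipschitz in $(x,y)$ for (9). By Lemma C.1, it is also $\mathcal E(\omega)$-Lipschitz in each of $\alpha,\nu,\nu'$. Covering these four arguments at radius $\iota/4$ gives
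$$\mathsf N_Q(\iota)\le5\,\mathsf N(\iota/4)\,(C/\iota)^{3d_\alpha}.$$
This proves the first claim.

Under R1, (9) is at most $C(\|x-x'\|+\|y-y'\|)$. Hence $\log\mathsf N(\iota)\le2d_x\log(CT/\iota)$, which gives the second claim.

Now assume R3. A finite-dimensional function space is closed under pointwise limits, so $\partial_yr_x\in\mathcal R$. Thus $(r_x,\partial_yr_x)$ lies in a ball of radius $2B$ in the normed space $\mathcal R\times\mathcal R$, whose dimension is at most $2k$. Moreover,
$$\partial_yL_x=\nabla\ell(r_x(\boldsymbol\xi))\cdot\partial_yr_x(\boldsymbol\xi).$$
So the last two terms of (9) are at most a constant times the first two. The volume bound, which holds for every norm, gives $\log\mathsf N(\iota)\le2k\log(C/\iota)$. ∎

### B.4 Audits

Assume R3, take $N=T$, and let $(\tilde g,\tilde f)$ be the compressed model.

**Lemma B.4.** *At most $k$ audits fail. At all times, $\max_{z\in Z}\sum_i|\chi_i(z)|\le2^j-1$.*

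*Proof.* We show by induction that each $\chi_i$ lies in the restriction $\mathcal R|_Z$ and that $\chi_i(z_l)=\mathbf 1\{i=l\}$. In (4), the function $h$ belongs to $\mathcal R$. Its residual $h-\mathcal Ih$ is nonzero and vanishes at the old pivots. The update therefore preserves both properties. The $\chi_i$ are thus linearly independent in $\mathcal R|_Z$, and so $j\le k$.

The quantity in the second claim is the operator norm of $\mathcal I$ for the supremum norm. The new interpolant satisfies
$$\mathcal I^+h'=\mathcal Ih'+(h'-\mathcal Ih')(z_{j+1})\,\chi_{j+1},\qquad\|\chi_{j+1}\|_\infty=1.$$
Hence $\|\mathcal I^+\|\le2\|\mathcal I\|+1$. ∎

There are therefore at most $\bar T=T+T_0+k$ audits. Let $q_t$ be the fraction of records that are inconsistent at $x_t$ when the audit of iteration $t$ passes. Set $q_t=0$ if the algorithm has stopped.

**Lemma B.5.** *For every $m\ge1$ and $q_*\in(0,1)$,*
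$$\mathbb E\sum_tq_t\le k,\qquad\Pr\bigl(\max_tq_t>q_*\bigr)\le\bar Te^{-mq_*}.$$
*With $\widehat{\mathcal E}_2=N^{-1}\sum_i\mathcal E(\omega_i)^2$, the model used at iteration $t$ satisfies*
$$[\tilde g-\hat g,\tilde f-\hat f]_{x_t}\le C\bigl(q_t\widehat{\mathcal E}_2\bigr)^{1/2}.$$

*Proof.* Number the audits $l=1,\ldots,\bar T$. Let $q^{(l)}$ be the inconsistent fraction just before audit $l$, or zero if that audit does not occur. Given the data and the earlier audits, audit $l$ fails with probability
$$1-(1-q^{(l)})^m\ge q^{(l)}.$$
So $\mathbb E\sum_lq^{(l)}$ is at most the expected number of failures, which is at most $k$. The $q_t$ of the executed iterations form a subsequence of the $q^{(l)}$. This proves the first bound.

An audit with $q^{(l)}>q_*$ passes with conditional probability at most $e^{-mq_*}$. A union bound proves the second bound.

The compressed model is the average of (2) with $\mathcal Ir_x$ in place of $r_x$. The five derivatives in the seminorm involve the reward only through its value and its first $x$-derivatives. Also $\partial_y\mathcal Ir_x=\mathcal I\partial_yr_x$. A consistent record therefore contributes the same amount to both models.

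By Lemma B.4, $|\mathcal Ir_x|$ and $|\mathcal I\partial_yr_x|$ are at most $2^kB$ for $\|y\|\le1$. So an inconsistent record $\omega_i$ contributes at most $C\mathcal E(\omega_i)/N$ to the difference. There are $q_tN$ such records, and the Cauchy–Schwarz inequality finishes the proof. ∎

### B.5 Tables and complete accounting

Let $H_{\max}$ be the largest rollout length in the batch.

**Lemma B.6.** *Assume R3 and R4. Interpolants of degree $\lceil C(1+H_{\max}+\log T)\rceil$ in each variable make the tabulated and compressed models differ by at most $T^{-1/2}$ in $[\cdot,\cdot]_x$, for every $x$.*

*Proof.* Consider the complex $2^{-k}\vartheta$-neighborhood of $[-B,B]^j\times[-R,R]^{d_\alpha}$. For $(w,\alpha)$ in this set, Lemma B.4 puts each value $\sum_iw_i\chi_i(z)$ within $\vartheta$ of $[-2^kB,2^kB]$. By R4, $\bar g$ and $\bar f$ are holomorphic there.

For a list of $n$ pairs, the numerator of $W_\alpha$ has modulus at most $e^{Cn}$. Its denominator does not depend on $\alpha$ and is at least $e^{-Bn}$. Hence $|\bar g|,|\bar f|\le e^{C(1+H_{\max})}$ on this neighborhood.

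By Lemma C.2, the stated degree makes the errors in all derivatives of order at most two smaller than any prescribed constant multiple of $T^{-1/2}$. Finally, $w(x)\in[-B,B]^j$ and $\|Dw(x)\|\le B\sqrt k$. The chain rule gives the claim. ∎

**Proof of Theorem 4.5(a) and (b).** Take $N=T$. By (8) and Lemmas B.5 and B.6, both models satisfy
$$e_t\le C_3\bigl(\Xi+\sqrt{q_t}+T^{-1/2}\bigr)\qquad\text{whenever }\widehat{\mathcal E}_2\le2\,\mathbb E\mathcal E^2,$$
for a constant $C_3\ge1$. Lemma B.6 is needed only for the tabulated model. Put $\iota_*=e_*/(3C_3)$, take $T\ge\iota_*^{-2}$, and set $m=\lceil\iota_*^{-2}\log(T\bar T)\rceil$. Define
$$\Omega=\bigl\{\Xi\le\iota_*,\quad\widehat{\mathcal E}_2\le2\,\mathbb E\mathcal E^2,\quad\max_tq_t\le\iota_*^2\bigr\}.$$
On $\Omega$, every $e_t\le e_*$. Each of the three conditions fails with probability $O(1/T)$:

- the first by Lemma B.3 and Markov's inequality;
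- the second by Chebyshev's inequality and $\mathbb E\mathcal E^4\le C$;
- the third by Lemma B.5.

Lemmas B.3 and B.5 also give
$$\mathbb E\Bigl[\mathbf 1_\Omega\sum_{t=0}^{T-1}e_t^2\Bigr]\le3C_3^2\bigl(T\,\mathbb E\Xi^2+k+1\bigr)\le C.$$
By (7), the expected squared gradient is at most $C/T$. A choice $T=\Theta(1/\varepsilon)$ gives (1), with sample cost $O(N)=O(1/\varepsilon)$.

Each audit makes at most $k+m(1+IK)$ reward evaluations. Each of the at most $k$ failures makes $|Z|\le N(1+IK)$ more. The fields use only the pivots. The total is $O(T\log T)$, which proves (a).

For (b), let $\mathsf d$ be the degree in Lemma B.6. The tables are built at most $k+1$ times. Each has at most $(\mathsf d+1)^{k+d_\alpha}$ nodes, and each node costs $O(N(1+H_{\max}))$ evaluations and operations. Computing the coefficients costs $\operatorname{poly}(\mathsf d)$. Each audit and update together cost $O(d_xm)+\operatorname{poly}(\mathsf d)$ operations, and each use of (4) costs $O(d_xN)$. Since $\Pr(H_{\max}\ge h)\le N\gamma^h$, every fixed moment of $H_{\max}$ is polylogarithmic in $N$. This proves (b). ∎

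**Proof of Theorem 4.5(c).** For the stored model, (8) gives $e_t\le(\bar s+1)\Xi$. Apply (7) with $\Omega=\{(\bar s+1)\Xi\le e_*\}$. Lemma B.3 and Markov's inequality yield
$$\mathbb E\|\nabla\Phi(x_{\rm out})\|^2\le C\Bigl(\frac1T+\frac{\mathcal J^2}{N}\Bigr).$$
Take $T=\Theta(1/\varepsilon)$ with $T\ge2$, and $N=\lceil d_xT\log(2T)\rceil$. Under R3, $N=kT$ suffices, as stated in Section 4.1.

For the fresh model, take $N=T$. Given the past, each field error is an average of $N$ independent centered vectors. By (5), their norms are at most $(\bar s+1)(\mathcal E+\mathbb E\mathcal E)$.

For i.i.d. centered Euclidean vectors $X_i$ with mean $\bar X$, expanding the norms gives
$$\mathbb E\|\bar X\|^2=\frac{\mathbb E\|X_1\|^2}{N},\qquad\mathbb E\|\bar X\|^4\le\frac{3\,\mathbb E\|X_1\|^4}{N^2}.$$
Thus $\mathbb Ee_t^2\le C/T$ and $\Pr(\max_te_t>e_*)\le C(T+T_0)/T^2$. Inequality (7) again gives $C/T$, using $(T+T_0)T$ records. ∎

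### B.6 Lower bounds

**Proof of Theorem 4.7.**

**1. The instances.** Let $\mathcal S=\{o\}\cup\mathbb T$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mathcal A=\{\pm1\}$, with uniform reference policy. Every trajectory starts at $o$. From any state and action, the next state lies in $\mathbb T$ and has density $\phi\in[1/2,3/2]$ with respect to the uniform law. For $x\in\mathbb R$, set
$$r_x(o,a)=0,\qquad r_x(s,a)=\cos(s-x)\quad(s\in\mathbb T).$$
The actor is $\pi_\alpha(a\mid s)\propto e^{ah(\alpha)}$, where $h(\alpha)=\sqrt2\tanh(\alpha/\sqrt2)$. This is the tied actor of GSA with depth one, width one, input $a$ and zero initial weight.

Take $I=K=2$. If $s,s'$ are the second states of the two trajectories, then $\Delta_x=\cos(s-x)-\cos(s'-x)$.

**2. The assumptions.** R1, A1 and G are immediate. R3 holds with $k=2$, and R4 follows from Appendix C.3. The derivative of the score at $\alpha=0$ is $a$, which has variance one, so A2 holds.

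The lower objective is a function of $x$ plus $\tau\,\mathrm{KL}(\pi_\alpha\|\pi_{\rm ref})$. Hence $\alpha^*\equiv0$, with second derivative $\tau$. R2 holds with a small ball $\mathcal D_0$ around zero.

Take the critic features $(1,a,r_0,r_{\pi/2})$. Their span contains the cost $\tau\lambda_\alpha-r_x$. Every policy transition operator maps bounded functions to constants. So the span contains every action value, which is C2. Every discounted occupancy dominates a fixed multiple of the uniform law on $\mathbb T\times\mathcal A$. The features are orthogonal and nonzero under that law. Their Gram matrices are therefore uniformly positive definite, which is C1.

**3. The upper objectives.** Let $\psi(t)=\log(2\cosh(t/2))$, so that $L=\psi(\Delta_x)-(Y-\frac12)\Delta_x$. We use two subfamilies, each indexed by an angle $\theta$.

In the *label family*, $\phi\equiv1$ and $\Pr(Y=1\mid\boldsymbol\xi)=\frac12+\frac18\Delta_\theta\in[\frac14,\frac34]$. By rotation invariance, $\mathbb E\psi(\Delta_x)$ is constant in $x$. Also $\mathbb E[\Delta_\theta\Delta_x]=\cos(x-\theta)$. Hence
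$$\Phi_\theta'(x)=\tfrac18\sin(x-\theta).$$

In the *transition family*, $Y$ is a fair coin and $\phi(s)=1+\frac12\cos(s-\theta)$. Substitute $u=s-x$, $u'=s'-x$ and $y=x-\theta$. With $u,u'$ uniform,
$$\Phi_\theta(x)=\mathbb E\Bigl[\psi(\cos u-\cos u')\bigl(1+\tfrac12\cos(u+y)\bigr)\bigl(1+\tfrac12\cos(u'+y)\bigr)\Bigr].$$
Expand the product. Terms containing $\sin u$ or $\sin u'$ vanish by reflection. Terms with a single cosine factor vanish on shifting both angles by $\pi$, because $\psi$ is even. Thus $\Phi_\theta(x)=\text{const}-\frac{\kappa_0}4\cos^2y$, where
$$\kappa_0=-\mathbb E\bigl[\psi(\cos u-\cos u')\cos u\cos u'\bigr].$$
Conditioning on $X=|\cos u|$ and $X'=|\cos u'|$ gives
$$\kappa_0=\tfrac12\,\mathbb E\bigl[XX'\bigl(\psi(X+X')-\psi(X-X')\bigr)\bigr]>0.$$
Hence $\Phi_\theta'(x)=\frac{\kappa_0}4\sin(2(x-\theta))$.

Let $\beta=\min\{1/8,\kappa_0/4\}$ and $0<\delta\le1/2$. Use the identity $\sin^2t+\sin^2t'=1-\cos(t+t')\cos(t-t')$, and the bound $1-\cos t\ge t^2/4$ on $[0,1]$. In both families, they give
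$$\Phi_0'(x)^2+\Phi_\delta'(x)^2\ge\beta^2\delta^2/4\qquad\text{for every }x.\tag{10}$$

**4. Testing.** We apply Le Cam's two-point method to $\theta=0$ and $\theta=\delta$. In the first family only labels depend on $\theta$, and in the second only transitions do. Bounding KL divergence by $\chi^2$ divergence shows that each such observation contributes at most $\delta^2/2$.

Let $n$ be the expected number of these observations when $\theta=0$. By the chain rule for KL divergence and Pinsker's inequality, the two output laws have total variation distance $\mathrm{TV}\le\delta\sqrt n/2$.

If (1) holds on both instances, then (10) gives
$$2\varepsilon\ge\tfrac14\beta^2\delta^2(1-\mathrm{TV}).$$
For $\varepsilon\le\beta^2/64$, choose $\delta^2=16\varepsilon/\beta^2$. Then $\mathrm{TV}\ge1/2$, and so $n\ge\delta^{-2}=\beta^2/(16\varepsilon)$. ∎

## Appendix C Supporting Results

### C.1 Importance weights and derivative envelopes

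**Lemma C.1.** *Under R1, $\mathbb Eg^\omega=g$ and $\mathbb Ef^\omega=f$ on $\mathbb R^{d_x}\times\mathcal D$. For a constant $C_0\ge1$, the function*
$$\mathcal E(\omega)=C_0(H+1)^3e^{(1-\gamma)H/8}$$
*has the envelope properties stated at the start of Appendix B. All the derivatives listed there commute with expectation.*

*Proof.* Fix a rollout length. Relative to the law under $\pi_{\rm ref}$, the law under $\pi_\alpha$ has density $e^{\Sigma_\alpha}$, because the reset and transition factors cancel. The same holds for labelled tuples. Thus $W_\alpha$ is the density of the $\pi_\alpha$ law with respect to the sampling mixture. Averaging over the geometric length proves unbiasedness.

Let $\sigma$ have $n$ pairs. Keeping only the net point nearest to $\alpha$ in the denominator gives
$$W_\alpha(\sigma)\le|\mathcal N|\,e^{n(1-\gamma)/8}.$$
The first three derivatives of $\Sigma_\alpha(\sigma)$ are bounded by $nB$. Therefore $\|D_\alpha^jW_\alpha\|\le5(nB)^3W_\alpha$ for $j\le3$. Take $n=H+1$ or $n=IK$ and apply the product rule to (2). This gives the envelope.

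Since $\gamma\le e^{-(1-\gamma)}$, we have $\gamma e^{(1-\gamma)/2}<1$. Hence $\mathbb E\mathcal E^4\le C$. Dominated convergence justifies differentiation under the expectation, with derivatives on the boundary of $\mathcal D$ defined by continuity. ∎

### C.2 Polynomial interpolation

The following estimate is standard. We include its derivation.

**Lemma C.2.** *Let $h$ be holomorphic with $|h|\le\mathsf M$ on a fixed complex neighborhood of a fixed box in $\mathbb R^D$. Its tensor Chebyshev interpolant of degree $n$ in each variable has error at most $C\mathsf Me^{-n/C}$ in the $C^2$ norm on the box.*

*Proof.* Rescale the box to $[-1,1]^D$. The neighborhood contains a product of Bernstein ellipses with some parameter $\varsigma>1$. Apply Theorem 8.1 of Trefethen (2013) in each variable. It shows that the coefficient of the tensor Chebyshev polynomial $T_{\mathbf i}$ has modulus at most $2^D\mathsf M\varsigma^{-|\mathbf i|_1}$.

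Interpolation at the points $\cos(l\pi/n)$ fixes $T_i$ when $i\le n$. When $i>n$, it maps $T_i$ to some $T_{i'}$ with $i'\le n$ (Trefethen, 2013, Theorem 4.1). On $[-1,1]$ we have $|T_i|\le1$, $|T_i'|\le i^2$ and $|T_i''|\le i^4$. The $C^2$ error is therefore at most
$$C\mathsf M\sum_{|\mathbf i|_\infty>n}(1+|\mathbf i|_1)^4\varsigma^{-|\mathbf i|_1}\le C\mathsf M\varsigma^{-n/2}.\qquad∎$$

### C.3 Assumption verification: proof of Corollary 4.6

**The actor.** GSA use $\pi_\alpha\propto\pi_{\rm ref}e^{F_\alpha}$. The score is built from two networks of fixed depth $\mathsf L$ with a common bounded input:
$$h^l_\pm=\sigma_l\bigl(m_{l-1}^{-1/2}\,\mathsf W^l_\pm h^{l-1}_\pm\bigr),\qquad \mathsf W_\pm=\mathsf W_0\pm\frac{\mathsf B\alpha}{\sqrt2},\qquad F_\alpha=\frac{\mathsf b^\top(h_+^{\mathsf L}-h_-^{\mathsf L})}{\sqrt{2m_{\mathsf L}}}.$$
Here $\mathsf B$ is a linear isometry for the Frobenius norm, $\mathsf b$ is a sign vector, and $\|\mathsf W_0^l\|\le C\sqrt{m_{l-1}}$. In particular, $F_0=0$ and $\pi_0=\pi_{\rm ref}$.

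**R1 and R2.** A1 bounds the first four derivatives of $F_\alpha$, uniformly in width. This bounds $\lambda_\alpha$ and its derivatives. G is the assumption that $r_x$, $L$ and their first two derivatives are globally bounded. So R1 holds.

Proposition B.1 of GSA states the following under A1, A2, G and their choices of $R=R_{\rm geom}$ and $\tau$. For every $x$, we have $g_{\alpha\alpha}\succeq\mu_\tau\mathrm{Id}$ on $\{\|\alpha\|<R\}$, with $\mu_\tau>0$. The unique root of $g_\alpha$ in that ball is smooth in $x$ and has norm less than $R/4$. This root defines their objective. So R2 holds with $\mathcal D_0=\mathcal D$ and $b=3R/4$.

**Reference-policy data suffice.** Let $C_F$ be their bound on $\|\nabla F_\alpha\|$, and take $M=2C_F$. Their radius satisfies $R\le(1-\gamma)\lambda_{\rm eff}/(2L_K)$. The covariance gap in A2 obeys $\lambda_{\rm eff}\le C_F^2$. The explicit constant $L_K$ of their Appendix C.1 is at least $3M^3$. Hence
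$$MR\le(1-\gamma)/24,\tag{11}$$
and $\mathcal N=\{0\}$ is a valid net.

**R3.** C2 states that the action value of the cost $\tau\lambda_\alpha-r_x$ lies in the span of fixed features $\varphi_1,\ldots,\varphi_{d_Q}$. This is required for all $x$ and for all $\alpha$ in a neighborhood of zero.

Take $\alpha=0$, where $\lambda_0=0$. Let $K_0$ be the state–action transition operator of $\pi_{\rm ref}$. The Bellman equation gives
$$r_x=-(\mathrm{Id}-\gamma K_0)Q_{x,0}\ \in\ \operatorname{span}\{(\mathrm{Id}-\gamma K_0)\varphi_i:i\le d_Q\}.$$
The space on the right does not depend on $x$. So for the Bradley–Terry loss, R3 holds with $k=d_Q$.

**R4.** Let the activations be tanh. Take $\alpha$ in the real cube and a complex $\alpha'$ nearby. The normalized layer matrices have bounded operator norm, and $\|h^{l-1}(\alpha)\|_2\le C\sqrt{m_{l-1}}$. So the preactivations of layer $l$ differ in Euclidean norm by at most
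$$C\bigl(\|h^{l-1}(\alpha')-h^{l-1}(\alpha)\|_2+\|\alpha'-\alpha\|_2\bigr).$$
The function tanh is holomorphic and Lipschitz on the strip $|\operatorname{Im}z|\le1$. Induction over the layers gives a width-independent $\vartheta>0$ such that, whenever $\|\alpha'-\alpha\|_\infty\le\vartheta$, all preactivations stay in this strip and $|F_{\alpha'}-F_\alpha|\le\pi/4$.

The same recursion between the real points $\alpha$ and $0$ gives $|F_\alpha|\le C$. The normalizer $\sum_a\pi_{\rm ref}(a\mid s)e^{F_{\alpha'}(s,a)}$ therefore has bounded modulus and real part at least $1/C$. Hence $\lambda_{\alpha'}$ is holomorphic and bounded.

Finally, $1+e^z$ has real part at least one when $|\operatorname{Im}z|\le\pi/2$. This gives the required extension of the Bradley–Terry loss. ∎

### C.4 An instance with moderate regularization

Consider the continuous-state example in Appendix C.11 of GSA, with width parameter $n\ge1$. Its score is $ah(\alpha_i)$ in region $i=\pm1$, where $h(t)=\sqrt n\tanh(t/(2\sqrt n))$. Let $p_t(a)\propto e^{at}$ and $b_i=i\tanh(x)/(2\tau)$. GSA show that, up to a function of $x$,
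$$g(x,\alpha)=\tau\sum_{i=\pm1}d_i(\alpha)\,\mathrm{KL}\bigl(p_{h(\alpha_i)}\,\|\,p_{b_i}\bigr),\qquad d_i(\alpha)\ge\frac{1-\gamma}2.$$

For $\tau>1/2$, the response $\alpha_i^*=h^{-1}(b_i)$ is continuous and bounded in $x$. Each KL term and its gradient vanish at the response. The Hessian there is therefore diagonal, with entries
$$\frac\tau4\,d_i(\alpha^*)\operatorname{sech}^2(b_i)\Bigl(1-\frac{b_i^2}{n}\Bigr)^2.$$
These entries are bounded below uniformly in $x$, because $|b_i|\le1/(2\tau)<1$. So R2 holds with $x_0=0$, a small ball $\mathcal D_0$ around zero and a sufficiently large $R$. The rewards $r_x(s,a)=\tanh(x)\,as$ have rank one. Thus Theorem 4.5 applies for every $\tau>1/2$.

The theorem of GSA requires $\|\alpha^*(x)\|<R_{\rm geom}/4$ for all $x$. Here $M\ge2h'(0)=1$, so (11) gives $R_{\rm geom}/4\le1/96$. On the other hand, $|\alpha_i^*|\ge2|b_i|$ gives $\sup_x\|\alpha^*(x)\|\ge\sqrt2/\tau$. Their condition therefore forces $\tau\ge96\sqrt2>135$.
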